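# A GRAPH CRITERION FOR UNIQUENESS IN THE LIKELIHOOD ANALYSIS OF STATIONARY MARKOV CHAINS AND THEIR PROBABILISTIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This paper asks when the maximization step of Baum, Petrie, Soules and Weiss [3] determines a unique transition matrix, if the hidden chain is required to be stationary. We show that it does whenever each state is joined to each other state by exactly one chordless path of permitted transitions. This includes the case in which all transitions are permitted. For chains which may remain in any state the condition is also necessary, provided that several independent samples are allowed.

Let $G=(V,E)$ be a strongly connected directed graph on $s\ge2$ states, with loops allowed. Let $A=(a_{ij})$ range over the stochastic matrices which are positive exactly on $E$, and let $\pi=\pi(A)$ be the stationary distribution. Given densities $f_i$, a sample $y_0,\dots,y_T$ with $T\ge1$ has likelihood

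$$\sum_{i_0,\dots,i_T}\pi_{i_0}f_{i_0}(y_0)\prod_{t=1}^T a_{i_{t-1}i_t}f_{i_t}(y_t).$$

For independent samples these expressions are multiplied. The likelihood is thus a sum $P(\lambda)=\sum_\xi p(\xi,\lambda)$ over hidden histories $\xi$, where $\lambda$ comprises $A$ and the parameters of the $f_i$. The transformation $\mathcal T$ of [3] sends $\lambda$ to a maximizer in $\lambda'$ of

$$Q(\lambda,\lambda')=\sum_\xi p(\xi,\lambda)\log p(\xi,\lambda').$$

The stationary model is mentioned in the introduction of [3]. When $A$ is reestimated there, however, the initial distribution varies freely, and $Q$ splits into one elementary problem for each row. Under stationarity the part of $Q/P$ which involves $A'$ is instead

$$\sum_i\gamma_i\log\pi_i(A')+\sum_{i,j}N_{ij}\log a'_{ij},\tag{1}$$

where $\gamma_i$ and $N_{ij}$ are the posterior expected numbers of starts and transitions. With actual counts, (1) is the exact log likelihood of an observed stationary chain. Is its maximum unique?

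The classical theory [1] conditions on the first state, which removes the first sum. For two states, existence and uniqueness with this sum retained were studied by Bisgaard and Travis [4]. For more states the usual prescription is to maximize (1) numerically; see [5] and [13, Section 4.2.5]. Reversible chains lead to a convex-concave program [12], but again for the conditional likelihood. We know of no earlier uniqueness theorem for (1) with an arbitrary number of states.

Call a path $i_0,\dots,i_r$ of distinct vertices *chordless* if there is no edge $(i_p,i_q)$ with $q\ge p+2$. Backward edges are ignored. Our condition is the following.

(U) *For any two distinct states $k,j$ there is exactly one chordless path from $k$ to $j$.*

In Section 2 we derive from (U) an inequality between relative entropies, Theorem 2.1. In Section 3 we deduce that, under (U), every local maximum of (1) is global, and that there is just one critical point if all the $N_{ij}$ are positive. We also give an equivalent concave program, which for observed walks is solvable to any accuracy in polynomial time. Section 4 contains the converse for graphs with all loops. It also shows that, for observed chains of order $r$ on $m\ge2$ letters, uniqueness holds for all data with positive counts exactly when $r=1$ or $m=r=2$. For general graphs the maximization is shown to be NP-hard.

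These results concern one step of the iteration, and assert nothing about the number of maxima of $P$ for a hidden chain. We do not classify the graphs which lack some loops, nor those for which uniqueness fails with a single sample.

**2. An inequality for stationary flows.** A *circulation* is a vector $x\in\mathbb R^E$ for which $\sum_jx_{ij}=\sum_jx_{ji}$ at each $i$. We write $x_i$ for this common value, $x(F)=\sum_{e\in F}x_e$, and $|x|=x(E)$. Let $\Delta$ be the polytope of nonnegative circulations with $|\mu|=1$, and $\Delta^\circ$ the set of positive ones. The formula $\mu_{ij}=\pi_ia_{ij}$ identifies the matrices $A$ with the points of $\Delta^\circ$, and $\mu_i=\pi_i$.

Every path contains a chordless path with the same ends on a subset of its vertices. Hence (U) implies:

(U′) *If two paths from $p$ to $q\neq p$ have no interior vertex in common, then $(p,q)\in E$.*

The two conditions are in fact equivalent. If (U′) holds and $(p,q)\notin E$, Menger's theorem gives a vertex interior to every path from $p$ to $q$, and (U) follows by induction on distance.

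Thus (U) holds for the complete graph, for birth and death chains, for a directed cycle, and for chains which move up one level at a time but down by any amount. It fails for the nearest neighbor walk on a ring of four or more states. If $E$ is symmetric, (U) says that every 2-connected piece of $G$ is complete, that is, $G$ is a block graph [11].

For a vertex $b$, call a set $S\subset V\setminus\{b\}$ *$b$-closed* if every edge leaving $S$ ends at $b$. The corresponding *$b$-cut* is

$$F=\{(i,j)\in E:\ i\notin S,\ j\in S\cup\{b\}\}.$$

It consists of the edges ending in $S\cup\{b\}$, less those beginning in $S$. Therefore

$$x(F)=x_b\quad\text{for every circulation }x.\tag{2}$$

Given $v,w\in\mathbb R^V$, put $c_i=v_i-w_i$ for each vertex and $c_{ij}=v_j-w_i$ for each edge. Call $(v,w)$ *admissible* if all these numbers are nonnegative.

PROPOSITION 2.1. *Let $G$ satisfy* (U) *and let $(v,w)$ be admissible. There are finitely many vertices $b_l$, $b_l$-cuts $F_l$ and numbers $\kappa_l>0$ such that, for all edges $e$ and vertices $b$,*

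$$c_e=\sum_{l:\,e\in F_l}\kappa_l,\qquad c_b=\sum_{l:\,b_l=b}\kappa_l .$$

PROOF. We use induction on the number of nonzero $c_e$ and $c_i$. If all $c_i$ vanish, then $v=w$ is nondecreasing along every edge. By strong connectivity it is constant, so all $c_e$ vanish too.

Otherwise choose $b$ and $t$ with $w_b<t<v_b$, and put

$$W=\{i:w_i\ge t\},\qquad O=\{i:v_i<t\}.$$

These sets are disjoint, neither contains $b$, and no edge goes from $W$ to $O$. Consider the $b$-closed sets $S$ such that no edge goes from $V\setminus S$ into $S\cap O$. The empty set is one. Take a maximal one, and let $F$ be its cut. No edge of $F$ ends in $O$. We claim that none begins in $W$.

Suppose that $p\in W\setminus S$ has an edge into $S\cup\{b\}$. Let $S'$ consist of $S$ and all vertices reachable from $p$ without meeting $b$, including $p$. This is a larger $b$-closed set, so some edge $(i,q)$ has $i\notin S'$ and $q\in S'\cap O$. By the choice of $S$ we have $q\notin S$. We exhibit two paths from $p$ to $q$.

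The first is any path from $p$ to $q$ avoiding $b$. It lies in $S'\setminus S$, since it could not leave $S$ after entering it.

The second steps from $p$ into $S\cup\{b\}$ and continues within $S$ until it reaches $b$. It then follows a path from $b$ to $i$, which is trivial if $i=b$, and ends with the edge $(i,q)$. The portion from $b$ to $i$ avoids $S'$, since it could leave $S'$ only by returning to $b$. So no interior vertex of the second path lies in $S'\setminus S$.

By (U′), $(p,q)$ is an edge from $W$ to $O$. This contradiction proves the claim.

Every $(i,j)\in F$ now has $w_i<t\le v_j$. Hence $\kappa=\min(c_b,\min_{e\in F}c_e)$ is positive. Replace $(v,w)$ by $(v-\kappa1_{S\cup\{b\}},\,w-\kappa1_S)$. This lowers $c_b$ and each $c_e$, $e\in F$, by $\kappa$, and changes none of the other numbers. The new pair is admissible and has at least one more zero, which completes the induction.

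THEOREM 2.1. *Let $G$ satisfy* (U) *and let $(v,w)$ be admissible. For $\mu\in\Delta$ and $\mu'\in\Delta^\circ$,*

$$\sum_{e}c_e\,\mu_e\log\frac{\mu_e}{\mu'_e}\ \ge\ \sum_{b}c_b\,\mu_b\log\frac{\mu_b}{\mu'_b},\tag{3}$$

*where $0\log0=0$. For $\mu\in\Delta^\circ$ and any circulation $x$,*

$$\sum_ec_e\,x_e^2/\mu_e\ \ge\ \sum_bc_b\,x_b^2/\mu_b.\tag{4}$$

PROOF. If $F$ is a $b$-cut, then (2) and Jensen's inequality give

$$\sum_{e\in F}\mu_e\log(\mu_e/\mu'_e)\ge\mu_b\log(\mu_b/\mu'_b).$$

Likewise (2) and the Cauchy–Schwarz inequality give $\sum_{e\in F}x_e^2/\mu_e\ge x_b^2/\mu_b$. Sum over the cuts of Proposition 2.1 with the weights $\kappa_l$.

**3. The transformation $\mathcal T$ for a stationary chain.** A walk $\omega=(i_0,\dots,i_T)$ with $T\ge1$ has stationary probability

$$p_\mu(\omega)=\prod_{t=1}^T\mu_{i_{t-1}i_t}\Big/\prod_{t=1}^{T-1}\mu_{i_t}.$$

This is at most $\mu_e$ for each edge $e$ of $\omega$. It therefore extends continuously to $\Delta$, with the value $0$ when one of these $\mu_e$ vanishes.

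A *weighted sample* is a finite family of such walks with positive weights, of total weight $n$. Let $N_e$ be the weighted number of uses of $e$. Let $M_i$ be the weighted number of visits to $i$ at times other than the first and last. Then $n=\sum N_e-\sum M_i$, and the log likelihood (1) is

$$L(\mu)=\sum_eN_e\log\mu_e-\sum_iM_i\log\mu_i .\tag{5}$$

Terms with coefficient zero are omitted, and $L=-\infty$ if $\mu_e=0<N_e$ for some $e$. Because of the second sum, $L$ need not be concave.

THEOREM 3.1. *Let $G$ satisfy* (U), *and take any weighted sample.*

(a) *Let $\mu\in\Delta$ with $L(\mu)>-\infty$ be a local maximum of $L$, or a critical point in $\Delta^\circ$. Then for all $\mu'\in\Delta^\circ$,*

$$L(\mu)-L(\mu')\ \ge\ n\sum_i\mu_i\log(\mu_i/\mu_i').\tag{6}$$

*All such points $\mu$ are global maxima on $\Delta$. They have the same stationary distribution, and they agree on every edge with $N_e>0$.*

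(b) *If all $N_e$ are positive, $L$ has exactly one critical point in $\Delta^\circ$. It is the global maximum, and the Hessian there is negative definite.*

PROOF. (a) The linear approximation to $L$ at $\mu$ is maximized over $\Delta$ at $\mu$. By linear programming duality there are multipliers $v_i$ and $\ell$ such that

$$N_{ij}/\mu_{ij}-M_i/\mu_i\le v_j-v_i+\ell,$$

with equality when $\mu_{ij}>0$. Here a quotient with numerator zero is read as zero. Multiplying by $\mu_{ij}$ and summing gives $\ell=n$. Put $w_i=v_i-n-M_i/\mu_i$. Then $(v,w)$ is admissible, and

$$N_e=c_e\mu_e,\qquad M_i=(c_i-n)\mu_i .\tag{7}$$

Substituting (7) in (5) and applying (3) yields (6).

The right side of (6) is nonnegative, so $\mu$ is a global maximum. By continuity (6) extends to all $\mu'\in\Delta$ with $L(\mu')>-\infty$. Hence any two maxima have the same stationary distribution. When that distribution is fixed, $L$ is a constant plus $\sum N_e\log\mu_e$ on a convex set. Strict concavity then determines $\mu_e$ wherever $N_e>0$.

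(b) Now $L=-\infty$ on the boundary of $\Delta$, so a maximum lies in $\Delta^\circ$. By (a) there is no other critical point. By (7) and (4), the second derivative there along a circulation $x\ne0$ is

$$-\sum_ec_ex_e^2/\mu_e+\sum_i(c_i-n)x_i^2/\mu_i\ \le\ -n\sum_ix_i^2/\mu_i .$$

This is negative unless all $x_i$ vanish. In that case the left side is $-\sum N_ex_e^2/\mu_e^2<0$.

We return to the hidden chain. Let the densities $f_i(\vartheta,y)$ be positive and continuously differentiable in a parameter $\vartheta$, which ranges over an open set, and let $\lambda=(A,\vartheta)$. Then

$$Q(\lambda,\lambda')/P(\lambda)=L_\lambda(\mu')+H_\lambda(\vartheta').$$

Here $L_\lambda$ is (5) for the hidden walks weighted by their posterior probabilities. The term $H_\lambda$ is the usual one for the densities, and its form is unaffected by stationarity.

COROLLARY 3.1. *Let $G$ satisfy* (U), *and let there be one or more independent samples, each with at least two observations. Suppose that $H_\lambda$ has a unique critical point, which is its global maximum and depends continuously on $\lambda$. Then $\mathcal T$ is single valued and continuous. Moreover $P(\mathcal T(\lambda))>P(\lambda)$ unless $\lambda$ is a critical point of $P$, in which case $\mathcal T(\lambda)=\lambda$.*

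PROOF. All the posterior weights are positive, so Theorem 3.1(b) applies to $L_\lambda$. Its maximizer is continuous in $\lambda$ by the implicit function theorem. The gradient of $Q(\lambda,\cdot)$ at $\lambda$ equals that of $P$, so the fixed points of $\mathcal T$ are the critical points of $P$. At any other point $Q(\lambda,\mathcal T(\lambda))>Q(\lambda,\lambda)$. Now use the inequality

$$\log\frac{P(\lambda')}{P(\lambda)}\ge\frac{Q(\lambda,\lambda')-Q(\lambda,\lambda)}{P(\lambda)}$$

from the proof of Theorem 2.1 of [3].

The hypothesis on $H_\lambda$ is vacuous for known densities. It holds for normal densities with unknown means and variances if the observations are not all equal [3, Corollary 4.1].

*Computation of the maximum.* For a vector $\rho\ge0$ on the edges, not necessarily a circulation, let $R_b(\rho)$ be the largest value of $\rho(F)$ over all $b$-cuts $F$. If $\rho_e>0$ whenever $N_e>0$, define

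$$\Phi(\rho)=\sum_eN_e\log\rho_e-\sum_bM_b\log R_b(\rho)-n\log\sum_bR_b(\rho).$$

This function is unchanged when $\rho$ is multiplied by a positive constant. By (2) it agrees with $L$ on $\Delta$. For the complete graph, $R_b(\rho)$ is simply the larger of the $b$th row sum and the $b$th column sum of $\rho$. We now pass to logarithmic variables, as in geometric programming [6] and in [12].

THEOREM 3.2. *Let $G$ satisfy* (U). *The function $\theta\mapsto\Phi(e^\theta)$ is concave on $\mathbb R^E$, and its supremum is $\max_\Delta L$. If $\nu$ is a circulation of least total mass with $\nu\ge\rho$, then $L(\nu/|\nu|)\ge\Phi(\rho)$.*

*For a list of walks, each of weight one, a point of $\Delta$ with $L\ge\max L-\varepsilon$ can be found in time polynomial in the size of $G$, the total length of the list, and $\log(1/\varepsilon)$.*

PROOF. Each $\log R_b(e^\theta)$ is a maximum of logarithms of sums of exponentials, and hence is convex. It follows that $\log\sum_bR_b(e^\theta)$ is convex also. This proves concavity.

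By strong connectivity there are circulations above $\rho$. By (2), any such circulation has $\nu_b\ge R_b(\rho)$ for all $b$. For one of least mass, linear programming duality gives $v$ with

$$c_{ij}=1+v_j-v_i\ge0,\qquad|\nu|=\sum_ec_e\rho_e.$$

Apply Proposition 2.1 to $(v,v-1)$, for which every $c_b=1$. We obtain

$$\sum_b\nu_b=|\nu|=\sum_l\kappa_l\,\rho(F_l)\le\sum_bR_b(\rho).$$

Thus $\nu_b=R_b(\rho)$ for every $b$ simultaneously. Since $\nu\ge\rho$, we get $L(\nu/|\nu|)=\Phi(\nu)\ge\Phi(\rho)$. As $\Phi=L$ on $\Delta^\circ$, the two suprema are equal.

For the last assertion set $\rho_e=0$ on the unobserved edges, which cannot decrease $\Phi$. Choose one cycle through each edge, add these cycles and normalize. The resulting point of $\Delta^\circ$ has all entries at least $1/(s|E|)$. Hence $\max L\ge-K$, where $K=\log(s|E|)\sum N_e$. At a maximum, each observed edge has $\log\mu_e\ge L(\mu)\ge-K$. It therefore suffices to maximize $\Phi(e^\theta)$ over the cube $-K\le\theta_e\le0$ in the observed coordinates.

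This concave function has Lipschitz constant at most $2\sum N_e$ in the maximum norm. It can be evaluated to any accuracy by rounding $e^\theta$ and solving the linear program for $\nu$. The ellipsoid method [9, Chapter 4] maximizes such a function on a cube, to within $\varepsilon$, in time polynomial in the size of the data and $\log(1/\varepsilon)$. One more linear program converts the result into a point of $\Delta$.

**4. Some situations where uniqueness fails.** The fitted circulation must carry mass from the ends of the observed walks back to their beginnings. The term $-M_i\log\mu_i$ charges a concave toll for passing through $i$, so it is disadvantageous to divide this mass between two competing routes. The next proposition makes this precise. A *list* of walks is a sample with positive integer weights.

PROPOSITION 4.1. *Let $(v,w)$ be rational and admissible, with all $c_i\ge1$. Suppose that*

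(i) *every vertex with $c_i>1$ lies on a cycle, possibly a loop, on which $v$ and $w$ are constant;*

(ii) *some circulation $x$ vanishes on all edges with $c_e>0$, and has $x_b\ne0$ at a vertex with $c_b>1$.*

*Then there is a list of walks, using every edge, for which $L$ has a critical point in $\Delta^\circ$ that is not a local maximum.*

PROOF. Add the cycles in (i), add a small rational multiple of a positive rational circulation, and normalize to obtain $\mu\in\Delta^\circ$. We claim that the numbers

$$\gamma_i=\sum_j\mu_{ij}(v_j-v_i+1),\qquad\delta_j=\sum_i\mu_{ij}(w_j-w_i+1)$$

are nonnegative. At a vertex with $c=1$, each term is of the form $\mu_ec_e\ge0$. At any other vertex the edges of the cycles dominate the sum, and their factor is $1$.

For a small rational $\eta>0$ put

$$N_e=(c_e+\eta)\mu_e,\qquad M_i=(c_i-1)\mu_i .$$

Writing a dot for summation, we have

$$N_{i\cdot}-M_i=\gamma_i+\eta\mu_i>0,\qquad N_{\cdot j}-M_j=\delta_j+\eta\mu_j>0,$$

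and $n=\sum N_e-\sum M_i=1+\eta$.

To realize these counts, consider the following random walk. It starts at $i$ with probability $(N_{i\cdot}-M_i)/n$. It steps from $i$ to $j$ with probability $N_{ij}/N_{i\cdot}$. On each arrival at $j$ it continues with probability $M_j/N_{\cdot j}<1$, and otherwise stops. The expected numbers $u_j$ of departures are the unique solution of

$$u_j=\frac{N_{j\cdot}-M_j}{n}+\sum_iu_i\frac{N_{ij}}{N_{i\cdot}}\frac{M_j}{N_{\cdot j}},$$

namely $u_j=N_{j\cdot}/n$. So the expected counts of the walk are $(N,M)/n$. The mean of a random vector is a convex combination of finitely many of its values, and here the coefficients may be taken rational. Thus a positive multiple of $(N,M)$ comes from a list of walks.

At $\mu$ we have $\partial L/\partial\mu_{ij}=v_j-v_i+n$, so $\mu$ is a critical point on $\Delta^\circ$. Extend (5) to all positive circulations. For $\mu'\in\Delta^\circ$ and $t>0$,

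$$L(t\mu')-n|t\mu'|=L(\mu')+n(\log t-t).$$

If $\mu$ were a local maximum of $L$ on $\Delta$, it would therefore be a local maximum of $L(\nu)-n|\nu|$ among all positive circulations. But the second derivative of this function along $x$ is

$$\sum_i(c_i-1)x_i^2/\mu_i-\eta\sum_ex_e^2/\mu_e,$$

which is positive for small $\eta$.

THEOREM 4.1. *Suppose that $G$ has a loop at every vertex and does not satisfy* (U).

(a) *For some list of walks using every edge, $L$ has a critical point in $\Delta^\circ$ that is not a local maximum. In particular it has more than one critical point.*

(b) *There are known positive distributions $f_i$ on four letters, a finite collection of independent samples, and a matrix $A$, such that $Q(A,\cdot)$ attains its maximum at more than one point.*

PROOF. (a) Let $\Gamma,\Gamma'$ be different chordless paths from $k$ to $j$. Give the vertices costs $\tau_i\ge2$, and let the cost of a path be the sum over its vertices. No other path from $k$ to $j$ lies within the vertices of $\Gamma$. Hence $\Gamma$ is the only cheapest path when $\tau=2$ on $\Gamma$ and $\tau=3s$ elsewhere. The same is true of $\Gamma'$ for the corresponding costs. On the segment joining these two cost vectors there is therefore a rational point at which $\Gamma$ and another path $\Gamma''$ are both cheapest.

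For these costs let $d_i$ be the least cost of a path from $k$ to $i$. Put $w_i=-d_i$ and $v_i=\tau_i-d_i$. Then $c_i=\tau_i>1$. For an edge $(p,q)$ we have $c_{pq}=d_p+\tau_q-d_q\ge0$, with equality along $\Gamma$ and $\Gamma''$. The loops supply the cycles in (i). The difference of the edge indicators of $\Gamma$ and $\Gamma''$ satisfies (ii), since some vertex of $\Gamma''$ is not on $\Gamma$. Proposition 4.1 now applies.

(b) Let $\mu^*$ be the critical point just found, and let $I$ be the set of lengths of the walks in the list. For each $T\in I$ adjoin all walks of $T$ steps, with weights $\varepsilon p_{\mu^*}(\omega)$. The added log likelihood is greatest at $\mu^*$. So $\mu^*$ remains critical, and for small $\varepsilon$ it is still not a global maximum. Take $\varepsilon$ rational, and rescale so that the total weight $n_T$ of the walks of $T$ steps is an integer for every $T\in I$.

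Let $D$ be the set of vectors $d=(N,M)$ obtained by giving positive weights to all walks with lengths in $I$, subject to these totals. It is the relative interior of a polytope. We show first that some $d\in D$ has more than one maximizer.

Suppose that each $L_d$ has a unique maximizer $\hat\mu(d)$. All $L_d$ are nonpositive and $D$ is relatively open, so $L_d\le\frac12L_{d_0}$ for $d$ near $d_0$. Thus $\hat\mu(d)$ stays locally in a compact subset of $\Delta^\circ$, and uniqueness makes it continuous. Consider

$$C=\{(\mu,d)\in\Delta^\circ\times D:\ \mu\text{ is a critical point of }L_d\}.$$

Let $d(\mu)$ be given by the weights $n_Tp_\mu(\omega)$, so that $(\mu,d(\mu))\in C$. For fixed $\mu$ the equations $\nabla L_d(\mu)=0$ are linear in $d$. They have full rank on $D$, because the derivative of $\nabla L_{d(\mu')}(\mu)$ in $\mu'$, at $\mu'=\mu$, is the Fisher information. This is nonsingular, since the first step of a walk has law $\mu$.

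Hence $C$ is a manifold of the same dimension as $D$. It is connected, since its fibers over $\Delta^\circ$ are convex and contain the continuous section $d(\mu)$. The map $d\mapsto(\hat\mu(d),d)$ is a continuous injection of $D$ into $C$. Its image is closed, being a graph, and open, by invariance of domain. So the image is all of $C$, and every critical point is a global maximum. This contradicts the property of $\mu^*$.

It remains to realize an arbitrary $d\in D$ by posterior probabilities. For a statistic $\sigma$ on a finite set, the means of $\sigma$ under the laws proportional to $e^{\theta\cdot\sigma}$ fill the relative interior of the convex hull of its values [2, Chapter 9]. Apply this to the total counts of a family having $n_T$ walks of each length $T$. We find that $d$ is the expected count of independent walks whose laws are proportional to

$$\zeta_{i_0}\prod_{t=1}^T\beta_{i_{t-1}i_t},$$

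for some $\zeta>0$ on $V$ and $\beta>0$ on $E$. Let $h>0$ be the Perron eigenvector of $\beta$, with eigenvalue $\alpha$. Put $a_{ij}=\beta_{ij}h_j/(\alpha h_i)$ and $\pi=\pi(A)$. For small $\varepsilon'>0$ set

$$f_i(1)=\varepsilon'\zeta_ih_i/\pi_i,\qquad f_i(2)=\tfrac12,\qquad f_i(3)=\varepsilon'/h_i,$$

and give the remaining probability to the letter $4$. For the sample $1,2,\dots,2,3$ of length $T+1$, the posterior law of the hidden walk is the law displayed above. With $n_T$ such samples for each $T\in I$, the function $Q(A,\cdot)/P(A)$ is $L_d$ plus a constant.

*An example with one sample.* Take the nearest neighbor walk on the ring $j,b,k,b'$. Let $j$ emit the letter 1, let $b$ and $b'$ emit 2, and let $k$ emit 3. Observe $1,2,3$, and start from a matrix symmetric in $b$ and $b'$. The posterior gives weight $\frac12$ to each of the walks $jbk$ and $jb'k$.

A unique maximizer on $\Delta$ would be symmetric, and so would be positive on both return routes $kbj$ and $kb'j$. But transferring mass $t$ from the second route to the first gives

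$$L=\text{const}-\tfrac12\log(\mu_b+t)-\tfrac12\log(\mu_{b'}-t),$$

which is strictly convex. Thus the maximizer on $\Delta$ is not unique.

*Chains of higher order.* A stationary chain of order $r$ on $m$ letters is a first order chain on the words of length $r$, with an edge for each shift. An observed word of length greater than $r$ is a walk in this graph.

COROLLARY 4.1. *Let $m\ge2$. Consider lists of observed words, each longer than $r$, in which every block of length $r+1$ occurs. The stationary likelihood of order $r$ has a unique critical point for every such list if and only if $r=1$ or $m=r=2$.*

PROOF. For $r=1$ the graph is complete. For $m=r=2$, each of the words $00$ and $11$ has just one predecessor and one successor other than itself, while $01$ and $10$ are joined in both directions. So (U′) holds. In these cases Theorem 3.1 applies.

In the other cases let $Z$ be the cycle formed by the two alternating words in the letters $0,1$. Let $b=b_1\cdots b_r$ be one of them, and put

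$$k=b_1b_1b_2\cdots b_{r-1},\qquad j=b_2\cdots b_rb_r.$$

These two words are distinct and lie outside $Z$. There is no edge $(k,j)$, and $k,b,j$ is the only walk of two steps between them.

There is also a walk from $k$ to $j$ avoiding $Z$. If $m\ge3$, read the successive windows of the string $k\,2\,j$. If $r\ge3$, read those of $k\,k_r\,j_1\,j$, each of which contains two equal adjacent letters. So a shortest path $\Gamma$ from $k$ to $j$ avoiding $Z$ has $\ell\ge2$ interior vertices.

Contract $Z$ to one vertex of cost $\ell$, and give all other vertices cost $1$. Both $\Gamma$ and $k,b,j$ are now cheapest paths. Define $v,w$ from the least costs as in Theorem 4.1(a), and pull them back to the original graph, so that they are constant on $Z$. Proposition 4.1 applies, with $x$ the difference of these two paths.

Finally, the last assertion of Theorem 3.2 does not extend to all graphs unless P = NP. The reduction follows the familiar pattern for network flows with concave costs [10].

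THEOREM 4.2. *Fix $\varepsilon>0$. Given a strongly connected graph with all loops and a list of walks of at most two steps, it is NP-hard to compute $\max_\Delta L$ to within $\varepsilon$.*

PROOF. We reduce from the NP-complete problem of exact cover by triples [7]. Let $U$ have $3q$ elements, and let $\mathcal C$ be a family of $m$ triples whose union is $U$. The states are a hub $h$, the elements $u$, and the triples $C$. The edges are the loops, all $(h,u)$, all $(C,h)$, and the $(u,C)$ with $u\in C$. The list consists of the walks $(h,u)$ and $(C,C,C)$, once each.

The supremum of $L(\nu)-|\nu|$ over nonnegative circulations is $\max_\Delta L+n\log n-n$. In computing it we may give no mass to the loops at $h$ and at the elements. Put $x_u=\nu_{hu}$, $y_C=\nu_{CC}$ and $z_C=\sum_u\nu_{uC}$. Then

$$L(\nu)-|\nu|=\sum_u(\log x_u-3x_u)+\sum_C\{2\log y_C-\log(y_C+z_C)-y_C\}.$$

This is convex in the way each $x_u$ is divided among the triples containing $u$. We may therefore assign each element wholly to one triple. The elements assigned to one triple are best given equal $x_u$. So a triple receiving $k$ elements contributes, together with those elements,

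$$g(k)=\max_{x,y>0}\{k\log x-3kx+2\log y-\log(y+kx)-y\}.$$

The maximum is attained, and for fixed $x,y$ the expression in braces is strictly convex in $k$. Hence there is an absolute constant $\eta>0$ with

$$g(k)\le(1-k/3)g(0)+(k/3)g(3)-\eta,\qquad k=1,2.$$

It follows that the supremum equals $(m-q)g(0)+qg(3)$ if there is an exact cover, and is smaller by at least $\eta$ otherwise. Here $g(0)=-1$, and $g(3)$ is found by solving a quadratic equation. Repeating the list a fixed number of times makes the gap exceed $3\varepsilon$.

The separations by a single vertex used in Section 2 also occur, for a different purpose, in the work of Guenin and Thomas [8] on packing directed circuits.

## REFERENCES

[1] ANDERSON, T. W. and GOODMAN, L. A. (1957). Statistical inference about Markov chains. *Ann. Math. Statist.* **28** 89–110.

[2] BARNDORFF-NIELSEN, O. (1978). *Information and Exponential Families in Statistical Theory.* Wiley, Chichester.

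[3] BAUM, L. E.; PETRIE, T.; SOULES, G.; and WEISS, N. (1970). A maximization technique occurring in the statistical analysis of probabilistic functions of Markov chains. *Ann. Math. Statist.* **41** 164–171.

[4] BISGAARD, S. and TRAVIS, L. E. (1991). Existence and uniqueness of the solution of the likelihood equations for binary Markov chains. *Statist. Probab. Lett.* **12** 29–35.

[5] BULLA, J. and BERZEL, A. (2008). Computational issues in parameter estimation for stationary hidden Markov models. *Comput. Statist.* **23** 1–18.

[6] DUFFIN, R. J.; PETERSON, E. L.; and ZENER, C. (1967). *Geometric Programming.* Wiley, New York.

[7] GAREY, M. R. and JOHNSON, D. S. (1979). *Computers and Intractability.* Freeman, San Francisco.

[8] GUENIN, B. and THOMAS, R. (2010). Packing directed circuits exactly. arXiv:1012.2749.

[9] GRÖTSCHEL, M.; LOVÁSZ, L.; and SCHRIJVER, A. (1988). *Geometric Algorithms and Combinatorial Optimization.* Springer, Berlin.

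[10] GUISEWITE, G. M. and PARDALOS, P. M. (1990). Minimum concave-cost network flow problems: applications, complexity, and algorithms. *Ann. Oper. Res.* **25** 75–99.

[11] HARARY, F. (1963). A characterization of block-graphs. *Canad. Math. Bull.* **6** 1–6.

[12] TRENDELKAMP-SCHROER, B.; WU, H.; and NOÉ, F. (2016). Reversible Markov chain estimation using convex-concave programming. arXiv:1603.01640.

[13] ZUCCHINI, W. and MACDONALD, I. L. (2009). *Hidden Markov Models for Time Series: An Introduction Using R.* CRC Press, Boca Raton.
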